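# Sharp worst-case bounds on the reduced basis dimension for Stokes optimal control with pressure tracking and a random viscosity field

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how many basis functions are needed, in the worst case, to approximate the optimal velocity of a distributed Stokes control problem that tracks both velocity and pressure. The viscosity is a measurable field on a domain in $\mathbb R^d$, $d=2,3$. It is affine in $N$ independent uniform random variables and differs from one by at most $\kappa$. The control is unconstrained and has cost $\alpha$, where $\alpha^{1/4}\le\kappa\le1/4$. The velocity target is any smooth, nonzero, divergence-free field satisfying the Dirichlet condition, and the pressure target and Neumann data vanish. One basis function then gives an $L^2$ error of order at most $\kappa$. We construct a viscosity, depending on $\alpha$ and $\kappa$, for which the mean error remains of order $\kappa$ in every linear space of dimension up to a constant times $\min\{(\kappa\alpha^{-1/4})^N,\alpha^{-d/4}\}$. A matching upper bound shows that this dimension is sharp. In contrast, the decay is exponential in $n^{1/N}$ for $n$ basis functions, uniformly in $\alpha$, if the viscosity is constant in space or the pressure is not tracked.

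**Key words.** stochastic optimal control, Stokes equations, reduced basis method, Kolmogorov width, lower bound, pressure tracking, homogenization

**AMS subject classifications.** 41A46, 49N10, 35B27, 65C30, 76D07

## 1. Introduction

Optimal control problems with random coefficients must be solved for many samples of the coefficients. Reduced basis methods make this affordable when the optimal solutions lie close to a space of low dimension. Chen, Quarteroni and Rozza [4] developed such a method for the Stokes equations with a random scalar viscosity, a distributed control, and a cost functional that tracks the velocity and the pressure; see also [11]. They prove analytic dependence on the random variables, obtain exponential convergence for one variable [4, (7.13)], and reduce the case of several variables to the decay of the Kolmogorov widths [4, (7.16)]. Their experiments use at most 97 snapshots for up to 100 random variables.

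Two improvements of these results are natural. The constants in [4] deteriorate as the regularization parameter $\alpha$ tends to zero, and one would like to remove this dependence, as has been done for the stability of velocity tracking problems [14]. One would also like the viscosity to vary in space, as it does in the multicomponent fluids that motivate [4].

The available theory suggests no obstacle. Affine coercive problems with one parameter have exponentially decaying widths [10]. Holomorphic dependence on parameters persists for linear-quadratic control problems [8], and holomorphic maps essentially preserve algebraic width rates [5, 9]. Slow decay is known for transport and wave problems [13, 6]. For optimal control, Kleikamp, Lazar and Muñoz [15] recently showed that slow decay of the widths of a family of moving targets is inherited by the adjoint states. I know of no earlier lower bound in terms of $\alpha$ for an affine, uniformly elliptic control problem with a fixed smooth target.

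In this paper we show that, with zero Neumann data, each of the two improvements is possible but they cannot be made together. We also find the exact loss. Fix any smooth, nonzero, divergence-free velocity target that satisfies the Dirichlet condition, take the pressure target to be zero, and leave the control unconstrained. Consider viscosity fields that are affine in $N$ uniform random variables and within $\kappa$ of one, where $\alpha^{1/4}\le\kappa\le1/4$. A single basis function always approximates the optimal velocity in $L^2$ with error $O(\kappa)$. Theorem 6.3 states that the worst-case dimension needed to reduce the mean error to a small fixed multiple of $\kappa$ is of exact order
$$M=\min\big\{(\kappa\alpha^{-1/4})^N,\ \alpha^{-d/4}\big\}.\tag{1.1}$$

Thus even one random variable rules out any rate of convergence that is uniform in $\alpha$ and in the viscosity. For $N\ge d$ and fixed $\kappa$, the required dimension is that of a full mesh of width $\alpha^{1/4}$. The lower bound applies to every method whose output lies in a fixed linear space, including weighted and multilevel greedy algorithms, proper orthogonal decomposition and stochastic collocation.

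The main contribution is the lower bound. Where the viscosity oscillates rapidly, the pressure term in the cost penalizes the strain of the flow. We use this to make parts of the fluid behave like rigid joints and inextensible bars. These are assembled into chains of shallow two-bar linkages, and the random variables decide which linkages are unlocked. To follow the target the chains must stretch, and the unlocked linkages turn a small stretch into a large transverse motion at locations that depend on the sample.

Two ingredients have precedents. Oscillating coefficients are known to change the limit of a cost functional containing gradients; see Kesavan and Saint Jean Paulin [7]. Building mechanisms from microstructure is familiar in high-contrast elasticity [3], whereas here the contrast may be arbitrarily small. The upper bounds follow the standard route of holomorphic extension [4, 5, 8], with the constants tracked.

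Section 2 states the problem, and section 3 proves the upper bounds. Section 4 shows how the pressure controls the strain. The viscosity is constructed in section 5, and the lower bound and the main theorem are proved in section 6. Section 7 contains concluding remarks.

## 2. Problem statement

Let $D\subset\mathbb R^d$, $d=2,3$, be a bounded connected Lipschitz domain, and let $\partial D_D$ be a nonempty relatively open part of its boundary. Set
$$V=\{v\in H^1(D)^d: v=0\text{ on }\partial D_D\}.$$
As in [4], let $Q$ consist of the functions in $L^2(D)$ with mean zero. If $\partial D\setminus\partial D_D$ has nonempty relative interior, the choice $Q=L^2(D)$ is also allowed.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(D)$, and $\|\cdot\|_B$ for the norm of $L^2(B)$. Products are extended bilinearly to complex functions. The strain is $e(u)=(\nabla u+\nabla u^T)/2$, and $\mathbf e_1,\dots,\mathbf e_d$ are the coordinate vectors.

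### 2.1. Stokes equations

Fix $s\in\{0,1\}$ and put
$$\mathbb Du=\nabla u+s\nabla u^T,\qquad a_\nu(u,v)=(\nu\mathbb Du,\nabla v).$$
The choice $s=0$ gives the bilinear form of [4], and $s=1$ gives the usual stress for a variable viscosity. All results hold for both.

The *state* for a viscosity $\nu$ and a force $f\in L^2(D)^d$ is the pair $(u,p)\in V\times Q$ such that
$$a_\nu(u,v)-(p,\operatorname{div}v)=(f,v)\quad\forall v\in V,\qquad (q,\operatorname{div}u)=0\quad\forall q\in Q.\tag{2.1}$$
Suppose that $\nu$ is real or complex with $|\nu-1|\le1/2$. By the Poincaré, Korn and inf-sup inequalities and Brezzi's theorem [2], problem (2.1) with right-hand sides $\ell\in V'$ and $(q,g)$ has a unique solution, and
$$\|\nabla u\|+\|p\|\le C(\|\ell\|_{V'}+\|g\|).\tag{2.2}$$

### 2.2. Assumptions on the data

Let $\rho$ be the uniform probability measure on $\Gamma=[-1,1]^N$, where $N\ge1$.

**Assumption 1.** *The viscosity belongs to the class $\mathcal A_\kappa$, $0<\kappa\le1/4$, of real fields*
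$$\nu(x,y)=1+\psi_0(x)+\sum_{i=1}^Ny_i\psi_i(x),\qquad \psi_i\in L^\infty(D),$$
*such that $|\nu(x,y)-1|\le\kappa$ for almost every $x$ and all $y\in\Gamma$. Equivalently, $\sum_{i=0}^N|\psi_i|\le\kappa$ almost everywhere.*

**Assumption 2.** *The target $u_d\in C^\infty(\overline D)^d\cap V$ is divergence-free and not identically zero, and $p_d=0$.*

The targets in the experiments of [4, section 8] satisfy Assumption 2. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $D,V,Q,N$ and $u_d$.

### 2.3. Constrained optimal control problem

For $0<\alpha\le1$ and $y\in\Gamma$, let $(u(y),p(y),f(y))$ be the minimizer of
$$\mathcal J(u,p,f)=\frac12\|u-u_d\|^2+\frac12\|p-p_d\|^2+\frac\alpha2\|f\|^2\tag{2.3}$$
over $f\in L^2(D)^d$, subject to (2.1) with $\nu=\nu(\cdot,y)$. As in [4], the control depends on $y$, so this is equivalent to minimizing the expected cost. Throughout, we write
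$$h=\alpha^{1/4}.$$

Let $X=L^2(D)^d\times L^2(D)\times L^2(D)^d$. Define $T(y)f=(u,p,h^2f)\in X$, where $(u,p)$ is the state for $f$, and put $\mathbf d=(u_d,p_d,0)$. The optimal solution is the orthogonal projection of $\mathbf d$ onto the range of $T(y)$:
$$\mathbf x(y):=(u(y),p(y),h^2f(y))=\Pi(y)\mathbf d,\qquad \Pi=T(T^\top T)^{-1}T^\top.\tag{2.4}$$
Here $T^\top T\ge\alpha I$. We study the widths
$$d_n=\inf_{\substack{X_n\subset X\\ \dim X_n\le n}}\ \sup_{y\in\Gamma}\operatorname{dist}(\mathbf x(y),X_n),\qquad
\delta_n=\inf_{\substack{V_n\subset L^2(D)^d\\ \dim V_n\le n}}\int_\Gamma\operatorname{dist}(u(y),V_n)\,d\rho(y).$$
Clearly $\delta_n\le d_n$.

*Remark 2.1.* A lower bound for $\delta_n$ also bounds the mean-square and uniform errors, in $L^2$ or in any stronger norm. The reduced velocity space of [4] has dimension at most $4N_r$ for $N_r$ snapshots. A collocation interpolant with $n$ nodes takes values in a space of dimension at most $n$.

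## 3. Stochastic regularity and upper bounds

For $\ell\in V'$ define
$$\|\ell\|_h=\sup_{0\ne\varphi\in V}\frac{|\ell(\varphi)|}{\|\nabla\varphi\|+h^{-2}\|\varphi\|}.$$
Since $L^2(D)^d$ is dense in $V'$, we have $\|\ell\|_h\to0$ as $h\to0$ for every fixed $\ell$. Integration by parts and the trace inequality $\|\varphi\|_{\partial D}^2\le C\|\varphi\|\|\nabla\varphi\|$ give
$$\|a_1(u_d,\cdot)\|_h\le Ch.\tag{3.1}$$

**Lemma 3.1.** *Let $\nu$ be real with $|\nu-1|\le1/2$, and let $v\in V$. There is a force $f$ whose state satisfies*
$$\|\nabla(u-v)\|+\|p\|+h^2\|f\|\le C\big(\|a_\nu(v,\cdot)\|_h+\|\operatorname{div}v\|\big).$$

*Proof.* By the Hahn–Banach theorem, $a_\nu(v,\varphi)=(f,\varphi)+(F,\nabla\varphi)$, where $h^2\|f\|$ and $\|F\|$ are at most $\|a_\nu(v,\cdot)\|_h$. Apply (2.2) to $(u-v,p)$. ∎

**Lemma 3.2.** *Let $0<r\le1$, and let $F$ map $\Gamma$ into a real Hilbert space. Suppose that, around every $y^0\in\Gamma$, it extends holomorphically to $|z-y^0|_\infty<r$ with norm at most $B$. Then for every $n\ge1$ some space of dimension at most $n-1$ approximates $F(\Gamma)$ within $CB\exp(-crn^{1/N})$.*

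*Proof.* Cover $\Gamma$ by at most $(3/r)^N$ cubes $|y-y^0|_\infty\le r/2$. Apply Cauchy's estimate to $t\mapsto F(y^0+t(y-y^0))$ on $|t|<2$. On each cube, the Taylor polynomial of total degree less than $l$ then has error at most $2^{1-l}B$. It has at most $l^N$ coefficients. Take the span of all these coefficients, with $l=\lfloor r(n-1)^{1/N}/3\rfloor$. ∎

We also need a perturbation bound. Suppose that $y^0$ is real and
$$\|(T(z)-T(y^0))f\|_X\le\tfrac14\|T(y^0)f\|_X\quad\text{for all }f.\tag{3.2}$$
Then $\widetilde T(z)=T(z)(T(y^0)^\top T(y^0))^{-1/2}$ is within $1/4$ of a real isometry, so $\|\widetilde T^\top\widetilde T-I\|\le9/16$. Replacing $T$ by $\widetilde T$ does not change $\Pi$. Hence, on any open set where $T$ is holomorphic and (3.2) holds, $\Pi$ is holomorphic and $\|\Pi(z)\|\le25/7$.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, with $h\le\kappa$. Then for all $n\ge1$,*
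$$d_n\le C\kappa\exp(-c\,n^{1/N}h/\kappa),\qquad \delta_n\le C\kappa h^{-1}n^{-1/d}.\tag{3.3}$$

*Proof.* For real $y$, testing (2.1) with $\bar u$ gives $\|\nabla u\|^2\le C\|f\|\|u\|$. Therefore
$$\|\nabla u\|\le Ch^{-1}\|T(y)f\|_X.\tag{3.4}$$
If $|z-y^0|_\infty<r\le1$, then $|\nu(z)-\nu(y^0)|\le r\kappa$ and $|\nu(z)-1|\le2\kappa\le1/2$. Thus $T(z)$ is holomorphic there. By (2.2) and (3.4),
$$\|(T(z)-T(y^0))f\|_X\le Cr\kappa h^{-1}\|T(y^0)f\|_X.$$
So (3.2) holds with $r=ch/\kappa$.

Apply Lemma 3.1 with $\nu=1$ and $v=u_d$, and call the resulting force $f_0$. By (3.1) and (2.2), its state for $\nu(z)$ is within $C\kappa$ of $(u_d,0)$ in $V\times Q$. Also $h^2\|f_0\|\le Ch$, so $\|\mathbf d-T(z)f_0\|_X\le C\kappa$. It follows that
$$\mathbf d-\mathbf x(z)=(I-\Pi(z))(\mathbf d-T(z)f_0)$$
has norm at most $C\kappa$. Adding $\mathbf d$ to the space from Lemma 3.2 gives the first estimate.

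Next, (3.4) applied to $f(y)-f_0$ shows that $\|\nabla(u(y)-u_d)\|\le C\kappa/h$. Extend $u(y)-u_d$ to an $H^1$ function on a cube containing $D$, and approximate it by piecewise constants on a uniform grid. Adding $u_d$ to this space gives the second estimate. ∎

The dependence on $\alpha$ disappears if either the spatial variation or the pressure tracking is removed. Part (a) of the next result covers the scalar viscosity of [4], with zero Neumann data.

**Proposition 3.4.** *Let Assumption 1 hold, and let $u_d,p_d$ be arbitrary square-integrable targets. The following estimates hold for $n\ge1$, with constants independent of $\alpha$, $\nu$ and the targets.*

*(a) If $\nu$ does not depend on $x$, then $d_n\le C\|\mathbf d\|_Xe^{-cn}$.*

*(b) If the pressure term is deleted from (2.3), then $\delta_n\le C\|u_d\|\exp(-cn^{1/N})$.*

*Proof.* (a) Regard $\nu\in[3/4,5/4]$ as the only parameter. The state is $(u_1/\nu,p_1)$, where $(u_1,p_1)$ is the state for viscosity one. Hence (3.2) holds in discs of radius $1/8$. Apply Lemma 3.2 with one variable.

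(b) Let $\mathcal S f$ be the velocity for the force $f$. The operator $\mathcal S$ is self-adjoint, and the optimal velocity is
$$\mathcal S^2(\mathcal S^2+\alpha)^{-1}u_d=\operatorname{Re}w,\qquad w=\mathcal S(\mathcal S+\mathrm ih^2)^{-1}u_d.$$
On the kernel of the divergence constraint in $V$, the field $w$ solves
$$\mathrm ih^2a_\nu(w,\varphi)+(w,\varphi)=(u_d,\varphi).$$
For complex $\nu$ with $|\nu-1|\le1/2$, the argument of $a_\nu(w,\bar w)$ lies in $[-\pi/6,\pi/6]$. Multiplication by $e^{-\mathrm i\pi/3}$ therefore makes this problem coercive and gives $\|w\|\le2\|u_d\|$. Apply Lemma 3.2 with $r=1$ to $\frac12\big(w(z)+\overline{w(\bar z)}\big)$. ∎

## 4. Control of the strain by the pressure

Define
$$\mathcal K=\{\mathbf e_i\}\cup\{\mathbf e_i\pm\mathbf e_j:i<j\},\qquad \chi(\eta)=d^{-2}\sum_{k\in\mathcal K}\cos(2\pi k\cdot\eta).$$
Then $|\chi|\le1$, and $\chi$ is invariant under signed permutations of the coordinates.

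We use two-scale compactness [1, 12]. A sequence $g_\varepsilon$ two-scale converges to $g\in L^2(B\times\mathbb T^d)$ if
$$\int_Bg_\varepsilon(x)\varphi(x,x/\varepsilon)\,dx\to\iint g\varphi\,dx\,d\eta$$
for all smooth $\varphi$ that are periodic in $\eta$. Every bounded sequence in $L^2(B)$ has such a subsequence, along which $\|g\|\le\liminf\|g_\varepsilon\|_B$. If $u_\varepsilon\rightharpoonup u$ in $H^1(B)$, then a subsequence of $\nabla u_\varepsilon$ two-scale converges to $\nabla u+\nabla_\eta u^1$, with $u^1\in L^2(B;H^1(\mathbb T^d))$.

**Lemma 4.1.** *There are $c_0\in(0,1/4]$ and $C$, depending only on $d$, with the following property. Let $(u_\varepsilon,p_\varepsilon)$ be states for real viscosities with $|\nu_\varepsilon-1|\le1/2$ and for forces bounded in $L^2$. Suppose that $u_\varepsilon\rightharpoonup u$ in $V$ along a sequence $\varepsilon\to0$. Let $B\subset D$ be a box and let $|b|\le c_0$.*

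*(a) If $\nu_\varepsilon=1+b\chi(x/\varepsilon)$ on $B$, then*
$$|b|\,\|e(u)\|_B\le C\liminf\|p_\varepsilon\|_B.$$

*(b) If $\nu_\varepsilon=(1+b\cos(2\pi\mathbf n\cdot x/\varepsilon))^{-1}$ on $B$, where $|\mathbf n|=1$, then*
$$|b|\,\|\mathbf n\cdot e(u)\mathbf n\|_B\le C\liminf\|p_\varepsilon\|_B.$$

*Proof.* In case (b), rotate the coordinates so that $\mathbf n=\mathbf e_1$. In both cases $\nu_\varepsilon=\mu(x/\varepsilon)$ on $B$, with $\mu$ smooth and periodic. For a matrix $G$, let $(w_G,\pi_G)$ be the periodic solution with mean zero of
$$\operatorname{div}\big(\mu(G+sG^T+\mathbb Dw_G)\big)=\nabla\pi_G,\qquad\operatorname{div}w_G=0.\tag{4.1}$$
It is unique and linear in $G$.

Pass to a subsequence that realizes the lower limit and along which the two-scale limits exist. By (2.1), $\operatorname{div}u_\varepsilon$ is constant in $x$, so $\operatorname{div}_\eta u^1=0$. Test (2.1) with $\varepsilon\varphi(x)w(x/\varepsilon)$, where $\varphi\in C_c^\infty(B)$ and $w$ is smooth and periodic. In the limit we obtain (4.1) with $G=\nabla u(x)$. Thus the two-scale limit of $p_\varepsilon$ is $\pi_{\nabla u(x)}$ plus a function of $x$ alone. Consequently,
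$$\int_B\|\pi_{\nabla u(x)}\|_{\mathbb T^d}^2\,dx\le\liminf\|p_\varepsilon\|_B^2.\tag{4.2}$$
For $0\ne k\in\mathbb Z^d$, put $\bar k=k/|k|$. Taking Fourier coefficients in (4.1) gives
$$\widehat{\pi_G}(k)=(1+s)\,\bar k\cdot\big[\mu(G+\nabla w_G)\big]^\wedge(k)\,\bar k.\tag{4.3}$$

In case (b), $\mu$ depends only on $\eta_1$. The mean of $\partial_1w_{G,1}$ over the other variables vanishes because $\operatorname{div}w_G=0$. Hence $\widehat{\pi_G}(\mathbf e_1)=(1+s)\widehat\mu(\mathbf e_1)G_{11}$. Moreover,
$$|\widehat\mu(\mathbf e_1)|=|b|\int_0^1\frac{\cos^2 2\pi t}{1+b\cos2\pi t}\,dt\ge\frac{|b|}3.$$
Together with (4.2), this proves (b).

In case (a), testing (4.1) with $w_G$ gives $\|\nabla w_G\|_{\mathbb T^d}\le C|b||G|$. Since $k\cdot\widehat{w_G}(k)=0$, formula (4.3) yields
$$\widehat{\pi_G}(k)=(1+s)b\Big(\frac{\bar k\cdot G\bar k}{2d^2}+O(|b||G|)\Big),\qquad k\in\mathcal K.\tag{4.4}$$

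We claim that the skew part of $G$ does not contribute to these coefficients. For a signed permutation matrix $O$, uniqueness in (4.1) gives $\widehat{\pi_{OGO^T}}(Ok)=\widehat{\pi_G}(k)$. Taking $O=-I$ shows that $\widehat{\pi_G}$ is even in $k$. Each $k\in\mathcal K$ belongs to an orthogonal basis consisting of elements of $\mathcal K$. The $2^d$ maps that change the signs of these basis vectors are signed permutation matrices, and they send $k$ to $\pm k$. If $G$ is skew, the average of $OGO^T$ over these maps is zero. This proves the claim.

We may therefore replace $G$ by its symmetric part $E$ in (4.4), including in the error term. Since $\max_{k\in\mathcal K}|\bar k\cdot E\bar k|\ge c|E|$, we obtain $\|\pi_G\|_{\mathbb T^d}\ge c|b||E|$ when $c_0$ is small. Now (4.2) proves (a). ∎

## 5. Construction of the viscosity

By Assumption 2 and Korn's inequality, the trace-free matrix $e(u_d)$ is nonzero somewhere. After a rotation of the coordinates, there is therefore a closed cube $\mathcal C\subset D$, with edges parallel to the axes, on which
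$$\partial_1u_{d,1}>0.\tag{5.1}$$
Fix any such cube, and let $L$ be its side length. Let $\nu_*\in\mathcal A_{1/4}$ be a background viscosity equal to one on $\mathcal C$. The main theorem needs only $\nu_*=1$.

The construction has two parameters, a number $\Lambda\ge1$ and an integer $m$. Put
$$\lambda=mh,\qquad\theta=m^{-1/2},\qquad b=\Lambda\lambda.$$
Throughout this section we assume that $\kappa\le1/4$ and
$$m\ge144,\qquad12\lambda\le L,\qquad b\le\min\{\kappa/2,c_0\},\qquad\sup_{y\in\Gamma}\|a_{\nu_*(y)}(u_d,\cdot)\|_h\le\lambda.\tag{5.2}$$
Constants may now also depend on $\mathcal C$. They do not depend on $\Lambda,m,h,\kappa,y$ or $\nu_*$.

### 5.1. Rods, joints and bars

Let $J$ be the largest multiple of $m$ with $12Jh\le L$, and let $R=\lfloor L/(6h)\rfloor^{d-1}$. Then
$$J\asymp h^{-1},\qquad RJ\asymp h^{-d}.\tag{5.3}$$
Place $R$ disjoint boxes, called *rods*, in $\mathcal C$. In local coordinates $x=x^0+h\xi$, each rod is
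$$\xi=(\xi_1,\xi')\in(0,6J+6)\times(-3,3)^{d-1}.$$
Write $Z_i=\{|\xi_1-i|<1/2,\ |\xi'|_\infty<1\}$. For $1\le j\le J$, the $j$th *module* of a rod consists of the following disjoint boxes:

- three *joints* $Z_{6j-2}$, $Z_{6j}$ and $Z_{6j+2}$;
- three *bars* $Z_{6j-1}$, $Z_{6j+1}$ and $Z_{6j+3}$, to which we assign unit vectors $\mathbf n$ parallel to $\mathbf e_1+\theta\mathbf e_2$, $\mathbf e_1-\theta\mathbf e_2$ and $\mathbf e_1$, respectively;
- a *latch* $\{|\xi_1-6j|<5/2,\ 1<\xi_2<2,\ |\xi_3|<1\}$, where the last condition is omitted if $d=2$.

The latch touches all three joints along their upper faces. Together with these faces, the four boxes form a connected Lipschitz domain of fixed shape.

Divide each rod into groups of $m$ consecutive modules. There are $S=RJ/m$ groups in total. Let $m'$ be the largest integer with $m'\le m$ and $(m')^{N-1}\le S$, and put
$$I=\{1,\dots,m'\}^{N-1},\qquad K=|I|.$$
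For $N=1$, the set $I$ has one element. By (5.3),
$$mK\ge c\min\{m^N,h^{-d}\}.\tag{5.4}$$
Give each group a label $k\in I$, using each label at most $2S/K$ times. For $y=(y_1,y')\in\Gamma$, define
$$t_k(y)=\frac m2+\frac{my_1+k\cdot y'}{4N}\in\Big[\frac m4,\frac{3m}4\Big],\qquad l_k(y)=\lfloor t_k(y)+1/2\rfloor.\tag{5.5}$$

We suppress the index of the rod. If module $j$ has position $l\in\{1,\dots,m\}$ in a group with label $k$, set
$$b_j(y)=h\,(t_k(y)-l).$$
Call this module *open* if $l=l_k(y)$, *near* if $|l-l_k(y)|\le\Lambda$, and *far* if it is not near. Every group has exactly one open module. We have $|b_j|\le\lambda\le b$ for all modules, and $|b_j|\le h/2$ for open ones.

For $\varepsilon>0$ define
$$\nu_\varepsilon(x,y)=\begin{cases}1+b\chi(x/\varepsilon)&\text{on the joints},\\ (1+b\cos(2\pi\mathbf n\cdot x/\varepsilon))^{-1}&\text{on the bars},\\ 1+b_j(y)\chi(x/\varepsilon)&\text{on the latch of module }j,\\ \nu_*(x,y)&\text{elsewhere}.\end{cases}\tag{5.6}$$
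This field is affine in $y$, and $|\nu_\varepsilon-1|\le2b\le\kappa$ on $\mathcal C$.

Let $(u_\varepsilon(y),p_\varepsilon(y),f_\varepsilon(y))$ be the corresponding optimal solution. Comparison with the zero control gives
$$\|u_\varepsilon(y)-u_d\|^2+\alpha\|f_\varepsilon(y)\|^2\le\|u_d\|^2.\tag{5.7}$$
In all limits $\varepsilon\to0$ below, the other parameters are fixed.

### 5.2. An admissible flow of small cost

**Lemma 5.1.** *For every $y\in\Gamma$,*
$$\limsup_{\varepsilon\to0}\big(\|u_\varepsilon(y)-u_d\|+\|p_\varepsilon(y)\|\big)\le C\lambda.$$

*Proof.* We construct a divergence-free field close to $u_d$ that has no strain in the joints or in the latches of modules that are not open, and only shear in the bars.

*Step 1: the motion of one rod.* In the first two steps, derivatives are taken with respect to $\xi$. The derivatives of $u_d$ of orders one to four are then $O(h)$.

Fix a smooth function $H$ that equals zero on $(-\infty,-1/4]$ and one on $[1/4,\infty)$. Put
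$$\Theta(\xi)=\frac{(\xi_1+\theta\xi_2)H(\xi_1+\theta\xi_2+1)-(\xi_1-\theta\xi_2)H(\xi_1-\theta\xi_2-1)}{2\theta}.$$
For $|\xi_2|\le3$ we have $|\theta\xi_2|\le1/4$, and hence:

- $\Theta=0$ for $\xi_1\le-3/2$, and $\Theta=\xi_2$ for $\xi_1\ge3/2$;
- $\Theta$ is affine for $|\xi_1|\le1/2$;
- for $|\xi_1\pm1|\le1/2$, $\Theta$ is an affine function plus a function of $\xi_1\pm\theta\xi_2$.

For $|\xi_1|\le3/2$, the function $\Theta$ and its derivatives up to order four are $O(1/\theta)$.

Let $j_g$ be the open module in the $g$th group of the rod. Put $\beta_g=u_{d,1}(6gm+3,0)$ for $0\le g\le J/m$, and define
$$\Psi(\xi)=\beta_0\xi_2+\sum_{g=1}^{J/m}(\beta_g-\beta_{g-1})\Theta(\xi-6j_g\mathbf e_1).$$
Note that $|\beta_g-\beta_{g-1}|\le C\lambda$.

Next let $Y$ be a primitive of $\xi_1\mapsto(u_{d,2},\dots,u_{d,d})(\xi_1,0)$. Interpolate $Y$ piecewise linearly at the points $6j+3$, $0\le j\le J$, and continue the two end pieces affinely. Convolve the result with a fixed even mollifier supported in $(-1/4,1/4)$, and call it $\widetilde Y$. Then $\widetilde Y-Y$ and its derivatives up to order four are $O(h)$. Moreover, $\widetilde Y''$ vanishes outside the intervals $|\xi_1-6j-3|<1/4$.

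Omitting the third component if $d=2$, set
$$\widetilde v=(\partial_2\Psi,-\partial_1\Psi,0)+(0,\widetilde Y'(\xi_1)).$$
This field is divergence-free and has two further properties:

(i) It is constant on each joint, and on the latch of each module that is not open.

(ii) On each bar it depends only on $\mathbf n\cdot\xi$.

*Step 2: matching with the target.* Let $\varpi(\xi_1)=1/\theta$ on the intervals $|\xi_1-6j_g|<3/2$, and let $\varpi=1$ elsewhere. The axial velocity takes the value $\beta_g$ between the open modules of groups $g$ and $g+1$, with the obvious modification at the ends of the rod. This stretch lies within physical distance $C\lambda$ of the point where $\beta_g$ was sampled. Therefore $z=\widetilde v-u_d$ and its derivatives up to order three are bounded by $C\lambda\varpi$.

The field $z$ has a potential $\Phi$ with the same bounds. For $d=3$, take
$$\Phi(\xi)=\int_0^1(tz_1,z_2,z_3)(\xi_1,t\xi')\times(0,\xi')\,dt.$$
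Since $\operatorname{div}z=0$, the curl of the integrand is $\frac d{dt}\big[(t^2z_1,tz_2,tz_3)(\xi_1,t\xi')\big]$. Hence $\operatorname{curl}\Phi=z$. For $d=2$, take
$$\Phi(\xi)=\int_0^{\xi_2}z_1(\xi_1,t)\,dt+\Psi(\xi_1,0)-(\widetilde Y-Y)(\xi_1).$$
Then $\operatorname{curl}\Phi:=(\partial_2\Phi,-\partial_1\Phi)=z$. The bounds hold in this case because $\Psi(\xi_1,0)$ vanishes outside the intervals $|\xi_1-6j_g|<3/2$.

Choose a cutoff $\zeta$ with compact support in the rod and uniformly bounded derivatives, equal to one on $[3,6J+4]\times[-2,2]^{d-1}$. Define $v=u_d+\operatorname{curl}(\zeta\Phi)$ on each rod and $v=u_d$ elsewhere. Then $v\in V$ is smooth and divergence-free, and it equals $\widetilde v$ on all modules.

On each rod,
$$\int\varpi^2\,d\xi\le C\big(J+(J/m)\theta^{-2}\big)\le CJ.$$
Returning to the variable $x$ and using (5.3), we find
$$\|v-u_d\|+h\|\nabla(v-u_d)\|+h^2\|\nabla^2(v-u_d)\|\le C\lambda.\tag{5.8}$$

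*Step 3: correction in the bars.* On a bar $B$, let $\zeta_\varepsilon=\min\{1,\varepsilon^{-1/2}\operatorname{dist}(x,\partial B)\}$ and put
$$v_\varepsilon=v+\frac{b\varepsilon}{2\pi}\sin(2\pi\mathbf n\cdot x/\varepsilon)\,\zeta_\varepsilon\,\partial_{\mathbf n}v.$$
Elsewhere put $v_\varepsilon=v$. Then $v_\varepsilon\in V$ and $v_\varepsilon\to v$ in $L^2$. By (ii), $\nabla v=\partial_{\mathbf n}v\otimes\mathbf n$ on $B$. Hence
$$\nabla v_\varepsilon=(1+b\cos(2\pi\mathbf n\cdot x/\varepsilon))\nabla v+o(1)\quad\text{in }L^2(B).$$
It follows that $\nu_\varepsilon\mathbb Dv_\varepsilon\to\mathbb Dv$ and $\operatorname{div}v_\varepsilon\to0$ in $L^2(B)$. Using (i) on the other boxes, we obtain for $\varphi\in V$
$$a_{\nu_\varepsilon}(v_\varepsilon,\varphi)=a_{\nu_*}(u_d,\varphi)-(\Delta(v-u_d),\varphi)+(F_\varepsilon,\nabla\varphi)+o(1)\|\nabla\varphi\|.$$
Here $F_\varepsilon=(\nu_\varepsilon-1)\mathbb Dv$ on the latches of the open modules, and $F_\varepsilon=0$ elsewhere. On those latches $|\nu_\varepsilon-1|\le h/2$, so $\|F_\varepsilon\|\le h\|\nabla v\|\le C\lambda$.

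By (5.2) and (5.8), we conclude that $\limsup\|a_{\nu_\varepsilon}(v_\varepsilon,\cdot)\|_h\le C\lambda$. Lemma 3.1 now provides controls with cost at most $C\lambda^2+o(1)$. The optimal cost is no larger. ∎

### 5.3. Concentration of the optimal flow

Fix an even, nonnegative function $\omega\in C_c^\infty(\{|\xi|<1/4\})$ with $L^2$ norm one. Consider the three points
$$\xi_j^\pm=(6j\pm2)\mathbf e_1,\qquad\xi_j^0=6j\mathbf e_1+2\theta\mathbf e_2.$$
For $*\in\{-,0,+\}$, let $g_j^*(x)=h^{-d/2}\omega(\xi-\xi_j^*)$. These functions are orthonormal, since each is supported in its own joint. Put
$$w_j=(g_j^-+g_j^+-2g_j^0)\mathbf e_2,\qquad\tau_j=\frac{\min\{j,J-j\}}J,$$
and define
$$w(y)=S^{-1/2}\sum_{\text{near modules}}\tau_jw_j.\tag{5.9}$$
Here and below, sums over modules include all rods.

**Lemma 5.2.** *For every $y\in\Gamma$,*
$$\liminf_{\varepsilon\to0}\,(u_\varepsilon(y)-u_d,w(y))\ge\big(c-C\lambda-C\Lambda^{-1/2}-C\Lambda m^{-3/2}\big)\lambda.$$

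*Proof.* By (5.7) and (2.2), we can choose a sequence that realizes the lower limit and along which $u_\varepsilon(y)\rightharpoonup u$ in $V$. For each module define
$$E_j^2=b^2\sum_{\text{joints }B}\|e(u)\|_B^2+b^2\sum_{\text{bars }B}\|\mathbf n\cdot e(u)\mathbf n\|_B^2+b_j(y)^2\|e(u)\|_{\text{latch}}^2.$$
All the boxes are disjoint. Lemmas 4.1 and 5.1 therefore give
$$\|u-u_d\|^2+\sum E_j^2\le C\lambda^2.\tag{5.10}$$

*Step 1: the elongation of a module.* For a point $\xi^*$, put $U(\xi^*)=\int u(x)h^{-d/2}\omega(\xi-\xi^*)\,dx$. For any vector $\mathbf t$,
$$\frac d{d\sigma}\,\mathbf t\cdot U(\xi^*+\sigma\mathbf t)=h\int\big(\mathbf t\cdot e(u)\mathbf t\big)\,h^{-d/2}\omega(\xi-\xi^*-\sigma\mathbf t)\,dx.$$
Integrate this identity along the three segments
$$\xi_j^-\to\xi_j^0\to\xi_j^+\to\xi_{j+1}^-,$$
with $\mathbf t=\mathbf e_1+\theta\mathbf e_2$, $\mathbf e_1-\theta\mathbf e_2$ and $\mathbf e_1$, respectively. Along each segment, the support of the integrand meets only two joints and the bar between them, and the direction of this bar is parallel to $\mathbf t$. Write $A_j(u)=(u,g_j^-\mathbf e_1)$. Adding the three results gives
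$$|A_{j+1}(u)-A_j(u)-\theta(u,w_j)|\le C\frac hb(E_j+E_{j+1}),\qquad1\le j<J.\tag{5.11}$$

*Step 2: the far modules.* The field $w_j$ is orthogonal to all infinitesimal rigid motions. Indeed, $\omega$ is even, $\xi_j^-+\xi_j^+-2\xi_j^0=-4\theta\mathbf e_2$, and $\mathbf e_2\cdot G\mathbf e_2=0$ for skew $G$. Apply Korn's inequality modulo rigid motions on the domain formed by the three joints and the latch. Since $|b_j|\le b$, scaling gives
$$|b_j|\,|(u,w_j)|\le ChE_j.$$
A far module at position $l$ has $|b_j|\ge h|l-l_k(y)|/2$. Hence the sum of $(h/b_j)^2$ over the far modules of one group is at most $C/\Lambda$. By the Cauchy–Schwarz inequality and (5.10),
$$\sum_{\text{far}}|(u,w_j)|\le C(S/\Lambda)^{1/2}\lambda.\tag{5.12}$$

*Step 3: summation.* Define
$$\mathcal L(u)=\sum_{\text{rods}}\ \sum_{j=1}^{J-1}\tau_j\big(A_{j+1}(u)-A_j(u)\big),\qquad\Xi=h(RJ)^{1/2}=\theta S^{1/2}\lambda.$$
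By (5.1), $A_{j+1}(u_d)-A_j(u_d)\ge ch^{1+d/2}$. With (5.3), this gives $\mathcal L(u_d)\ge c\,\Xi$. We have $\tau_0=\tau_J=0$ and $|\tau_j-\tau_{j-1}|\le1/J$. Summation by parts and Bessel's inequality therefore give
$$|\mathcal L(u-u_d)|\le J^{-1}(RJ)^{1/2}\|u-u_d\|\le C\lambda\Xi.$$
Thus $\mathcal L(u)\ge(c-C\lambda)\Xi$.

Now insert (5.11) into $\mathcal L(u)$. There are three error terms.

- By (5.10), the right-hand sides of (5.11) contribute at most $C(h/b)(RJ)^{1/2}\lambda=C\Xi/\Lambda$.
- By (5.12), the far modules contribute at most $C\Xi\Lambda^{-1/2}$.
- Since $w_j$ has mean zero, $|(u_d,w_j)|\le Ch^{1+d/2}$. There are at most $(2\Lambda+1)S$ near modules. Replacing $u$ by $u-u_d$ in their terms therefore costs at most $C\theta\Lambda Sh^{1+d/2}\le C\Lambda m^{-3/2}\Xi$.

We conclude that
$$\theta\sum_{\text{near}}\tau_j(u-u_d,w_j)\ge\big(c-C\lambda-C\Lambda^{-1/2}-C\Lambda m^{-3/2}\big)\Xi.$$
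Division by $\theta S^{1/2}$ completes the proof. ∎

## 6. Error estimates

### 6.1. Projections of the test fields

We first show that a space of dimension much less than $mK$ captures little of the fields $w(y)$. Let $\mathbf 1(y)\in\ell^2(I\times\mathbb Z)$ be the unit vector with entries $K^{-1/2}$ at the indices $(k,l_k(y))$, $k\in I$, and zero elsewhere. Then $w(y)=W\mathbf 1(y)$, where
$$Wq=(K/S)^{1/2}\sum_{\text{modules}}\tau_j\Big(\sum_{|l'-l|\le\Lambda}q_{k,l'}\Big)w_j.$$
In this sum, $k$ and $l$ are the label and position of the module. The fields $w_j$ are orthogonal with norm $\sqrt6$, and each label is used at most $2S/K$ times. Hence $\|W\|\le C\Lambda$.

**Lemma 6.1.** *If $P$ is an orthogonal projector in $L^2(D)^d$ of rank at most $n$, where $1\le n\le mK$, then*
$$\int_\Gamma\|Pw(y)\|^2\,d\rho\le C\Lambda^2\Big(\frac n{mK}\Big)^{1/N}.$$

*Proof.* Let $0<\gamma\le1$. Let $F_\gamma$ be the orthogonal projector onto the sequences whose Fourier series in $l$, viewed on $[-\pi,\pi]$, are supported in $(-\gamma,\gamma)$. Then $\|F_\gamma\mathbf 1(y)\|^2=\gamma/\pi$ for every $y$.

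Suppose that $F_\gamma q=0$, and define step functions $\widetilde q_k(t)=q_{k,\lfloor t+1/2\rfloor}$. Their Fourier transforms $\widehat q_k(\sigma)$ vanish for $|\sigma|<\gamma$. Moreover,
$$\langle q,\mathbf 1(y)\rangle=K^{-1/2}\sum_{k\in I}\widetilde q_k(t_k(y)).$$
By (5.5) and Plancherel's identity,
$$\int_{\mathbb R}\Big|\sum_k\widetilde q_k(t_k(y))\Big|^2dy_1=\frac{4N}{2\pi m}\int_{|\sigma|\ge\gamma}\Big|\sum_k\widehat q_k(\sigma)e^{\mathrm i\sigma k\cdot y'/(4N)}\Big|^2d\sigma.$$
For fixed $\sigma$, the last sum has period $8\pi N/|\sigma|$ in each component of $y'$. The interval $[-1,1]$ is covered by whole periods of total length at most $C/\gamma$. Integrating in $y'$ and using orthogonality of the exponentials, we obtain
$$\int_\Gamma|\langle q,\mathbf 1(y)\rangle|^2\,d\rho\le\frac{C\gamma^{1-N}}{mK}\|q\|^2.$$

Apply this estimate to $q=(\mathrm{Id}-F_\gamma)W^\top\varphi$, where $\varphi$ runs through an orthonormal basis of the range of $P$. Together with the bound on $F_\gamma\mathbf 1(y)$, it gives
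$$\int_\Gamma\|Pw(y)\|^2\,d\rho\le C\|W\|^2\Big(\gamma+\frac{n\gamma^{1-N}}{mK}\Big).$$
Choose $\gamma=(n/(mK))^{1/N}$. ∎

### 6.2. Lower bound

Recall from (1.1) that $M=\min\{(\kappa/h)^N,h^{-d}\}$.

**Proposition 6.2.** *Let Assumption 2 hold, and let $\mathcal C$ be a cube satisfying (5.1). There is $c_{\mathcal C}>0$, depending only on $\mathcal C,D,V,Q,N$ and $u_d$, with the following property. Suppose that $h\le\kappa\le1/4$, that $\nu_*\in\mathcal A_{1/4}$ equals one on $\mathcal C$, and that*
$$\sup_{y\in\Gamma}\|a_{\nu_*(y)}(u_d,\cdot)\|_h\le c_{\mathcal C}\kappa.\tag{6.1}$$
*Then there is $\nu\in\mathcal A_{1/4}$, equal to $\nu_*$ outside $\mathcal C$ and satisfying $|\nu-1|\le\kappa$ on $\mathcal C$, for which*
$$\delta_n\ge c_{\mathcal C}\kappa\qquad\text{for }1\le n\le c_{\mathcal C}M.$$

*Proof.* Fix first a large $\Lambda$, then a small $c_1>0$, and then a large integer $m_0\ge144$. They can be chosen so that, whenever $m\ge m_0$ and $\lambda\le c_1\kappa$, the first three conditions in (5.2) hold and the bracket in Lemma 5.2 is at least $c/2$.

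Set $m=\lfloor c_1\kappa/h\rfloor$. If $m<m_0$, then $M\le(m_0/c_1)^N$. The range of $n$ is then empty for small $c_{\mathcal C}$, and we take $\nu=\nu_*$.

Otherwise $c_1\kappa/2\le\lambda\le c_1\kappa$. The last condition in (5.2) follows from (6.1), provided that $c_{\mathcal C}\le c_1/2$. From now on, constants may depend on the fixed numbers $\Lambda$ and $c_1$. In particular, (5.4) gives $mK\ge cM$.

Put $r_\varepsilon(y)=u_\varepsilon(y)-u_d$. By (5.7), these fields are uniformly bounded in $L^2$. Fatou's lemma and Lemmas 5.1 and 5.2 therefore provide an $\varepsilon>0$ for which
$$\int_\Gamma(r_\varepsilon(y),w(y))\,d\rho\ge c\lambda,\qquad\int_\Gamma\|r_\varepsilon(y)\|^2\,d\rho\le C\lambda^2.$$
Take $\nu=\nu_\varepsilon$.

Let $\dim V_n\le n$, where $n+1\le mK$, and let $P$ be the orthogonal projector onto $V_n+\operatorname{span}\{u_d\}$. Then
$$(r_\varepsilon,w)=(r_\varepsilon-Pr_\varepsilon,w)+(r_\varepsilon,Pw)\le C\operatorname{dist}(u_\varepsilon,V_n)+\|r_\varepsilon\|\,\|Pw\|.$$
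Integrating and using Lemma 6.1, we obtain
$$c\lambda\le C\int_\Gamma\operatorname{dist}(u_\varepsilon(y),V_n)\,d\rho+C\lambda\Big(\frac{n+1}{mK}\Big)^{1/(2N)}.$$
For $1\le n\le c_{\mathcal C}M$ and small $c_{\mathcal C}$, we have $n+1\le mK$ and the last term is at most $c\lambda/2$. This proves the claim. ∎

### 6.3. Global estimates

We can now combine the upper and lower bounds.

**Theorem 6.3.** *Let Assumption 2 hold, let $0<\alpha^{1/4}\le\kappa\le1/4$, and put*
$$M=\min\big\{(\kappa\alpha^{-1/4})^N,\ \alpha^{-d/4}\big\}.$$
*There are constants $c,C>0$, depending only on $D,V,Q,N$ and $u_d$, such that the following hold.*

*(a) For every $\nu\in\mathcal A_\kappa$, we have $\delta_1\le d_1\le C\kappa$.*

*(b) There is $\nu\in\mathcal A_\kappa$, depending on $\alpha$ and $\kappa$, such that $\delta_n\ge c\kappa$ for all $1\le n\le cM$.*

*(c) For every $\sigma\in(0,c)$, the least $n\ge1$ such that $\delta_n\le\sigma\kappa$ for all $\nu\in\mathcal A_\kappa$ satisfies*
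$$cM\le n\le C_\sigma M,$$
*where $C_\sigma$ is independent of $\alpha$ and $\kappa$.*

*Proof.* Part (a) is contained in Theorem 3.3.

For (b), apply Proposition 6.2 with $\nu_*=1$. By (3.1), condition (6.1) holds unless $\kappa/h$ is below a fixed constant. In that case $M$ is bounded, and the assertion is empty for small $c$.

The lower bound in (c) follows from (b). For the upper bound, the first estimate in (3.3) gives $\delta_n\le\sigma\kappa$ when $n\ge C_\sigma(\kappa/h)^N$. The second gives the same when $n\ge C_\sigma h^{-d}$. Since $M\ge1$, the result follows. ∎

A single viscosity, independent of $\alpha$, nearly attains this behaviour along a sequence.

**Corollary 6.4.** *Let Assumption 2 hold and let $0<\kappa\le1/4$. Let $\vartheta(\alpha)>0$ tend to zero as $\alpha\to0$, however slowly. There are one viscosity $\nu\in\mathcal A_\kappa$ and a sequence $\alpha_i\to0$ such that, for $\alpha=\alpha_i$,*
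$$\delta_n\ge\vartheta(\alpha_i)\qquad\text{for }1\le n\le\vartheta(\alpha_i)\,\alpha_i^{-\min\{N,d\}/4}.$$

*Proof.* Choose pairwise disjoint cubes $\mathcal C_i$ satisfying (5.1), and write $c_i=c_{\mathcal C_i}$. Starting from $\nu^0=1$, we construct viscosities $\nu^i$ and numbers $\kappa_i,\alpha_i,\eta_i>0$ by induction.

Choose $\kappa_i\le\min\{\kappa,\eta_1,\dots,\eta_{i-1}\}$. Then choose $\alpha_i\le\min\{\kappa_i^4,1/i\}$ so small that $\vartheta(\alpha_i)\le c_i\kappa_i^N/2$ and that (6.1) holds for $\nu_*=\nu^{i-1}$, $\mathcal C_i$ and $\kappa_i$. The latter is possible because $a_{\nu_*(y)}(u_d,\cdot)$ is affine in $y$ and $\|\ell\|_h\to0$ for each fixed $\ell\in V'$. Let $\nu^i$ be the viscosity given by Proposition 6.2.

For fixed $\alpha$, (2.2) and (2.4) show that the optimal velocity is Lipschitz continuous in $\nu$ with respect to the $L^\infty$ norm. Choose $\eta_i$ so that changing $\nu^i$ by at most $\eta_i$ within $\mathcal A_{1/4}$ changes the optimal velocity for $\alpha_i$ by at most $c_i\kappa_i/2$, uniformly in $y$.

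Define $\nu=\nu^i$ on $\mathcal C_i$ for each $i$, and $\nu=1$ elsewhere. Then $\nu\in\mathcal A_\kappa$ and $|\nu-\nu^i|\le\eta_i$. For $\alpha=\alpha_i$, it follows that
$$\delta_n\ge c_i\kappa_i/2\qquad\text{for }1\le n\le c_i\kappa_i^N\alpha_i^{-\min\{N,d\}/4}.$$
The choice of $\alpha_i$ now gives the assertion. ∎

## 7. Concluding remarks

In this paper we found the worst-case reduced basis dimension for the velocity and pressure tracking problem of [4] when the viscosity is an affine random field. For smooth divergence-free targets and fixed contrast, this dimension is of order $\alpha^{-\min\{N,d\}/4}$ at every sufficiently small fixed $L^2$ tolerance for the velocity. The state equation is uniformly well conditioned, so the growth is caused by the optimization. It requires both the pressure term and the spatial variation of the viscosity. In particular, it does not conflict with the experiments in [4], where the viscosity is a scalar.

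The viscosities in the lower bound oscillate on a fine scale, which we have not quantified, and the lower bound says nothing about families with uniformly bounded derivatives. The constants depend on $N$, and control constraints are not treated. Determining the sharp dimension under a uniform Hölder bound on the viscosity remains open.
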